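# A Smoothed Analysis of Learning Tree Ensembles from Dependent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Sums of decision trees are standard predictors for tabular data, yet learning even one tree of depth $d$ on $F$ features from noisy examples is believed to require time $F^{\Omega(d)}$. The known ways around this barrier assume that the features are independent, or that they follow a graphical model available to the learner. We show that no model of the features is needed once the *leaf values* are slightly perturbed. We allow worst-case splits, noisy labels, and any unknown distribution in which each feature has a conditional density, given the preceding features, bounded above and below by positive constants. In this setting, ensembles of polynomially many *oblivious* trees of logarithmic depth are learnable in polynomial time. Ensembles of arbitrary trees of logarithmic depth are learnable in time $F^{O(\log\log F)}$.

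## 1 Introduction

Tree ensembles are routinely fitted to data with many dependent features and noisy labels (Friedman, 2001). Some widely used systems restrict themselves to *oblivious trees*, in which all nodes at one depth apply the same split (Prokhorenkova et al., 2018). Worst-case theory gives little reason to expect such models to be learnable. A single oblivious tree of depth $d$ can express a noisy parity of $d$ out of $F$ bits, for which statistical query algorithms need time $F^{\Omega(d)}$ (Blum et al., 1994), as do the best known general algorithms (Valiant, 2015).

The parity example depends on exact cancellations, and *smoothed analysis* asks whether a small random perturbation removes the difficulty. Kalai and Teng (2008) showed that it does when the features are independent. They posed the extension beyond product distributions as an open direction. Later progress requires a tractable parametric description of the features, such as a sparse Markov random field (Chandrasekaran and Klivans, 2025). Without such a description there is no orthonormal basis to compute in, and any number of irrelevant interactions can be correlated with the label.

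This paper addresses the following problem: *can a tree ensemble with generic leaf values be learned efficiently from noisy examples when the features are dependent and their distribution cannot be estimated?* An adversary chooses the distribution, the splits and the leaf values. Each leaf value then receives one Gaussian perturbation, which may be inverse-polynomially small. We prove the following.

- **Polynomial time for oblivious ensembles.** Sums of polynomially many oblivious trees of depth $O(\log F)$, with arbitrary real thresholds, are learnable in polynomial time (Section 4.1.1).

- **Almost polynomial time for every architecture.** For arbitrary trees the exponent of the running time is $O(\log d)$. To our knowledge, no exponent $o(d)$ was known for this class of distributions (Section 4.1.2).

- **A substitute for the Fourier basis.** For any list of candidate interactions, unlabeled data suffice to compute test functions that satisfy a Bessel inequality and respond to the relevant leaves with a guaranteed slope (Section 4.2.2).

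- **Reuse of a single perturbation.** The tests depend on earlier findings, and therefore on the perturbation itself. We show that noisy measurements at geometrically increasing precision leave enough randomness for every stage of the search (Section 4.2.3).

## 2 Background and related work

We first fix notation for tree ensembles and then review what is known about learning them.

### 2.1 Tree ensembles

Inputs are vectors $x\in[0,1)^F$. An internal node of a tree applies a *split* $(i,a)$, with $a\in(0,1)$, which asks whether $x_i<a$. A tree is *oblivious* if it is a perfect binary tree and all nodes at the same depth apply the same split. Different trees may use different splits, and a feature may be split several times.

We consider an ensemble of trees of depth at most $d$, where $d\ge1$, with $s$ leaves in total. The inputs that reach leaf $\ell$ form a possibly empty box $Q_\ell$, called its *cell*. For leaf values $\pi\in\mathbb R^s$, the ensemble computes

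$$
f_\pi(x)=\sum_{\ell=1}^{s}\pi_\ell\,\mathbf 1_{Q_\ell}(x).
$$

For one Boolean tree, Ehrenfeucht and Haussler (1989) gave a distribution-free algorithm with running time $F^{O(\log s)}$. Quasi-polynomial algorithms are also known for stochastic trees on uniform bits (Chen and Moitra, 2019; Blanc et al., 2021). Vardi (2026) rules out distribution-free polynomial-time learning under subexponential lattice assumptions. Low-degree approximation has recently been extended to classes of graphical models (Chandrasekaran et al., 2026), but the resulting regression has the degree in the exponent of $F$.

### 2.2 Learning beyond the worst case

Smoothed analysis (Spielman and Teng, 2004) can perturb either the distribution or the target.

Kalai and Teng (2008) and Kalai et al. (2009) perturb the means of a product distribution. They grow monomials from smaller ones and bound the number of survivors by Parseval's identity, as Kushilevitz and Mansour (1993) did with membership queries. Chandrasekaran and Klivans (2025) learn functions of $O(\log F)$ variables under a Markov random field of logarithmic degree with a perturbed external field. Their algorithm uses the dependency graph, which must be given or learned first.

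Results for random or generic targets concern independent inputs. Jackson and Servedio (2005) learn trees whose splits and labels are both random. Kocaoglu et al. (2014) learn sparse polynomials with perturbed coefficients, in time exponential in the sparsity. The staircase results of Abbe et al. (2021, 2022), and their counterpart for greedy trees (Tan et al., 2024), exploit nonvanishing lower-order coefficients.

We keep the grow-and-prune plan of Kalai and Teng, and we borrow four further ideas.

- Truncating a tensor expansion by total resolution goes back to Smolyak (1963).
- Candidates are formed by joining survivors in Agrawal and Srikant (1994).
- Weights are computed from the features by convex programming in Javanmard and Montanari (2014) and Zubizarreta (2015).
- Adding noise to limit what a selection step reveals is central to adaptive data analysis and selective inference (Dwork et al., 2015; Russo and Zou, 2016; Tian and Taylor, 2018).

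## 3 Setup

Let $\delta,\varepsilon,\beta\in(0,1/2]$ and $\sigma\in(0,1]$.

**Features.** A distribution $D$ with a density on $[0,1)^F$ is *$\delta$-regular* if, for some ordering of the features, the conditional density of each feature given the preceding ones lies in $[\delta,1/\delta]$. The learner knows neither $D$ nor the ordering. We write $\|g\|$ for the norm of a function in $L^2(D)$.

The joint density may vary by a factor exponential in $F$, and the conditional densities need not be efficiently computable. Every mixture of product densities with factors in $[\delta,1/\delta]$ is $\delta$-regular.

Binary features are covered by replacing each bit $z$ with $(z+u)/2$, where $u$ is an independent uniform variable on $[0,1)$. The result is $\delta$-regular whenever each bit, given the preceding bits, takes each value with probability at least $\delta$. These are the sources of Santha and Vazirani (1986). They include an *arbitrary* distribution on bits followed by independent flips with probabilities in $[\delta,1/2]$. They also include Markov random fields of bounded width, whatever their order and degree.

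**Leaves.** The distribution $D$, the trees, and a vector $\bar\pi\in[-1,1]^s$ are fixed arbitrarily. Then

$$
\pi=\bar\pi+\sigma\zeta,\qquad \zeta\sim\mathcal N(0,I_s),
$$

is drawn once.

**Examples.** Given $\pi$, the learner receives independent examples $(x,y)$ from a distribution with

$$
x\sim D,\qquad \mathbb E[y\mid x]=f_\pi(x),\qquad \operatorname{Var}(y\mid x)\le1 .
$$

The noise may otherwise depend arbitrarily on $x$ and $\pi$. In particular, the labels may be single bits whenever $f_\pi$ takes values in $[0,1]$.

The learner is given $F,s,d,\delta,\sigma,\varepsilon,\beta$. It *learns* the ensemble if it outputs $\hat f$ with $\|\hat f-f_\pi\|^2\le\varepsilon$, with probability at least $1-\beta$ over $\zeta$, the examples and its own randomness. We use real arithmetic, with Gaussian sampling and symmetric eigendecomposition at their usual polynomial cost. Running times, which also bound the number of examples, are expressed through

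$$
\Gamma=\frac{F s}{\sigma\,\varepsilon\,\beta\,\delta^{d}} .
$$

## 4 Theoretical results

### 4.1 Learnability

#### 4.1.1 Oblivious ensembles

**Theorem 1.** *There is an algorithm that learns every ensemble of oblivious trees with perturbed leaves, under every $\delta$-regular distribution, in time $\Gamma^{O(1)}$.*

The exponent is an absolute constant. Suppose that $\delta$ is constant, $d=O(\log F)$, and the number of trees, $1/\sigma$, $1/\varepsilon$ and $1/\beta$ are polynomial in $F$. Then the running time is polynomial in $F$. The ensemble may depend on all the features, and no separation between thresholds is required. For $\sigma=0$ the same class contains noisy parities of logarithmic size.

#### 4.1.2 Arbitrary architectures

**Theorem 2.** *There is an algorithm that learns every ensemble of trees with perturbed leaves, under every $\delta$-regular distribution, in time $\Gamma^{O(\log(2d))}$.*

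In the regime above, this is $F^{O(\log\log F)}$, whereas exhaustive regression takes time $F^{\Theta(\log F)}$. Appendix D derives both theorems from the three propositions below. The two algorithms differ only in one precision parameter.

**Remarks.** We have not optimized the exponents, and they are large. We do not prove polynomial time for non-oblivious trees. The specific question of Kalai and Teng (2008) keeps the leaves Boolean and perturbs only the inputs. Our theorems perturb the leaves, and do not decide that version.

### 4.2 Construction of the algorithm

Throughout, put

$$
b=\Big\lceil \frac{\log_2\Gamma}{d}\Big\rceil,\qquad R=\lceil\log_2 d\rceil+7,\qquad W_r=2^{\,b2^r}\quad(0\le r\le R).
$$

Since $\Gamma\ge\delta^{-d}\ge2^d$, we have

$$
2^{-b}\le\delta,\qquad \Gamma\le2^{bd}\le\Gamma^2,\qquad W_r=W_{r-1}^2,\qquad 2^{128bd}\le W_R\le\Gamma^{512}. \tag{1}
$$

#### 4.2.1 Sparse expansion of an ensemble

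A *dyadic interval of level* $h\ge1$ is an interval $[m2^{-h},(m+1)2^{-h})\subset[0,1)$ with $m$ an integer. A *pattern* $\alpha$ is a set of pairs $(i,I)$, where the features $i$ are distinct and each $I$ is a dyadic interval. Let $h(\alpha)$ be the sum of the levels. Define

$$
\begin{aligned}
w(\alpha)&=2^{b|\alpha|}\,8^{h(\alpha)},\\
\mathrm{In}(\alpha)&=\{x: x_i\in I\text{ for all }(i,I)\in\alpha\},\\
\mathrm{Out}(\alpha)&=\{x: x_i\notin I\text{ for all }(i,I)\in\alpha\}.
\end{aligned}
$$

We call $w(\alpha)$ the *weight* of $\alpha$. It is multiplicative over the pairs. The empty pattern has weight $1$, and both of its sets are the whole cube.

The boxes $\mathrm{In}(\alpha)$ will represent the ensemble, while the sets $\mathrm{Out}(\alpha)$ will be used to detect which boxes are needed. A *witness* for $\alpha$ is a set $U\subset\mathrm{Out}(\alpha)$ that is a union of cells of one tree. Its *mass* is $D(U)$. Define

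$$
p_r=\begin{cases}1/W_r&\text{in the setting of Theorem 1},\\ \Gamma^{-8}&\text{in the setting of Theorem 2}.\end{cases}
$$

**Proposition 1.** *There is a set $\mathcal P$ of at most $\Gamma^{27}$ patterns, not depending on $\pi$, with the following properties.*

*(a) It is closed under taking subsets, and its members have weight at most $W_R$.*

*(b) For every $\pi$ there is $c\in\mathbb R^{\mathcal P}$ such that*

$$
\|c\|_1\le\Gamma^{26}\|\pi\|_1,\qquad \Big\|f_\pi-\sum_{\alpha\in\mathcal P}c_\alpha\mathbf 1_{\mathrm{In}(\alpha)}\Big\|\le\Gamma^{-4}\|\pi\|_1 .
$$

*(c) Every $\alpha\in\mathcal P$ with $w(\alpha)\le W_r$ has a witness of mass at least $p_r$.*

Appendix A contains the proof. Part (c) is the only place where obliviousness matters: light patterns of an oblivious tree have large witnesses.

#### 4.2.2 Tests from unlabeled data

Let $A$ be a nonempty set of patterns of weight at most $W$. A *test family* for $(A,W)$ is a measurable map $\psi:[0,1)^F\to[-W,W]^A$ such that

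$$
\psi_\alpha=1\ \text{ on }\mathrm{Out}(\alpha)\quad(\alpha\in A),\qquad \mathbb E_D[\psi\psi^\top]\preceq2W\cdot I. \tag{2}
$$

If $U$ is a witness for $\alpha$, the first condition implies that adding $t$ to the leaf values in $U$ changes $\mathbb E_D[f_\pi\psi_\alpha]$ by exactly $tD(U)$. The second condition and the Cauchy–Schwarz inequality give the Bessel inequality

$$
\big\|\mathbb E_D[g\psi]\big\|_2^2\le2W\|g\|^2\qquad\text{for all }g\in L^2(D). \tag{3}
$$

Thus only a bounded number of tests can be large, however many candidates there are.

**Proposition 2.** *Let $\eta\in(0,1)$. Given $A$, $W$ and unlabeled draws from $D$, one can compute in time $\mathrm{poly}(F,|A|,W,1/\eta)$ a map that is a test family for $(A,W)$ with probability at least $1-\eta$. The map is determined by the inputs and the draws, and can be evaluated within the same time bound.*

The construction, given in Appendix B, does not estimate any conditional density of $D$.

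#### 4.2.3 Growth of the candidate lists

Fix an integer $K\ge1$. The algorithm keeps a list $L_{r,k}$ for each stage $r$ and each precision $2^{-k}$. Start from $L_{0,k}=L_{r,0}=\{\emptyset\}$ for all $r,k$. For $r=1,\dots,R$, perform the following steps.

1. **Join.** For $j=1,\dots,K$, let $A_{r,j}$ consist of all patterns of weight at most $W_r$ of the form $\alpha'\cup\gamma\cup\alpha''$, where $\alpha',\alpha''\in L_{r-1,j}$ and $|\gamma|\le1$.

2. **Build tests.** For each $j$, apply Proposition 2 to $(A_{r,j},W_r)$, with fresh draws and $\eta=\beta/(8RK)$. Call the result $\psi^{r,j}$.

3. **Measure.** For $1\le j\le k\le K$, average $y\,\psi^{r,j}(x)$ over $2^{12K}$ fresh examples. Add $2^{-k}Z^{r,j,k}$, where $Z^{r,j,k}$ is a fresh standard Gaussian vector. Call the result $Y^{r,j,k}$.

4. **Prune.** For $k=1,\dots,K$, set
$$
L_{r,k}=L_{r,k-1}\cup\bigcup_{j\le k}\big\{\alpha\in A_{r,j}:\ |Y^{r,j,k}_\alpha|>2K2^{-k}\big\}.
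$$
Stop and report failure if a list has more than $2^{3K}$ members.

Finally, fit $\sum_{\alpha\in L_{R,K}}c_\alpha\mathbf 1_{\mathrm{In}(\alpha)}$ by least squares on $2^{12K}$ fresh examples, subject to $\|c\|_2\le\Gamma^{28}$.

For the analysis we use an *idealized search*, which differs in three ways. It has no cap on the lists. If Step 2 fails to produce a test family, it substitutes the test family $\psi^*$ of Lemma 1 in Appendix B. In Step 3 it uses exact expectations:

$$
Y^{r,j,k}=\mathbb E_D[f_\pi\psi^{r,j}]+2^{-k}Z^{r,j,k}.
$$

**Proposition 3.** *Define*

$$
C_0=\frac{\sqrt s}{\sigma p_R},\qquad C_r=16K^3\sqrt{RW_r/p_r}\;C_{r-1}.
$$

*In the idealized search, for all $0\le r\le R$, $0\le k\le K$ and $\alpha\in\mathcal P$ with $w(\alpha)\le W_r$,*

$$
\Pr[\alpha\notin L_{r,k}]\le C_r\,2^{-k}.
$$

Appendix C contains the proof. Anti-concentration of $\pi$ alone does not suffice, because $\psi^{r,j}$ depends on $\pi$ through the earlier lists, and this dependence could cancel the signal. However, $\psi^{r,j}$ depends only on measurements with noise level at least $2^{-j}$. These leave $\pi$ uncertain at a comparable scale, and a finer measurement detects the remaining randomness.

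For oblivious trees, stage $r$ loses a factor $W_r$, apart from powers of $K$ and $R$. Since $W_r$ squares at each stage, the product of these losses is at most $W_R^2$, which is polynomial. For general trees, each of the $R=O(\log(2d))$ stages loses a fixed power of $\Gamma$.

## 5 Conclusion

A small perturbation of the leaf values makes oblivious tree ensembles of logarithmic depth learnable in polynomial time from noisy labels, over a nonparametric class of dependent feature distributions. The same algorithm learns arbitrary ensembles in almost polynomial time. It replaces knowledge of the distribution with tests fitted to the current candidates, and it limits how much those candidates reveal about the leaves. Whether the factor $\log d$ in the exponent can be removed for non-oblivious trees remains open.

## A Proof of Proposition 1

*Proof.* By (1), the conditional densities lie in $[2^{-b},2^b]$. Integrating out the features in reverse order therefore gives, for any set $S$ of features and intervals $J_i\subset[0,1)$,

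$$
\prod_{i\in S}2^{-b}|J_i|\ \le\ D\big(x_i\in J_i\text{ for all }i\in S\big)\ \le\ \prod_{i\in S}2^{b}|J_i| . \tag{A.1}
$$

**Expansion of one side.** Discard the leaves with empty cells. In the general case, also discard those with $D(Q_\ell)<\Gamma^{-8}$. The indicator of a discarded cell has norm at most $\Gamma^{-4}$, and we approximate it by zero.

Fix a remaining leaf. Its cell constrains at most $d$ features. Let $[a,a')$ be its side along such a feature $i$.

- In the general case, write $\mathbf 1_{[a,a')}=1-\mathbf 1_{[0,a)}-\mathbf 1_{[a',1)}$.
- In the oblivious case, write $\mathbf 1_{[a,a')}=\mathbf 1_{[0,a')}-\mathbf 1_{[0,a)}$, and then replace $\mathbf 1_{[0,u)}$ by $1-\mathbf 1_{[u,1)}$ whenever $u>1/2$.

Each of the two resulting intervals has length less than $1$ and has $0$ or $1$ as an endpoint. By the binary expansion of its length, it is, up to a null set, a disjoint union of dyadic subintervals with at most one of each level. Hence, almost everywhere,

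$$
\mathbf 1_{[a,a')}=e_i+\sum_{I\in\mathcal I_i}\pm\mathbf 1_I,\qquad e_i\in\{0,1\},
$$

where the multiset $\mathcal I_i$ has at most two intervals of each level. At any point, at most two terms of the sum are nonzero.

**Expansion of one cell.** Let $\mathcal M_\ell$ be the multiset of patterns obtained by choosing at most one interval from each $\mathcal I_i$. Multiplying the expansions of the sides gives

$$
\mathbf 1_{Q_\ell}=\sum_{\alpha\in\mathcal M_\ell}c_{\ell,\alpha}\mathbf 1_{\mathrm{In}(\alpha)}\quad\text{a.e.},\qquad c_{\ell,\alpha}\in\{0,\pm1\}.
$$

Moreover,

$$
\sum_{\alpha\in\mathcal M_\ell}2^{-h(\alpha)/4}\le\Big(1+2\sum_{h\ge1}2^{-h/4}\Big)^d\le2^{4d}. \tag{A.2}
$$

Keep the members with $h(\alpha)\le36bd$, including those with coefficient zero. By (A.2) and (1), there are at most $2^{4d+9bd}\le2^{13bd}\le\Gamma^{26}$ of them. Each has weight at most $2^{bd+108bd}\le W_R$. By (A.1) and (A.2), the other terms have total norm at most

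$$
\sum_{h(\alpha)>36bd}2^{bd/2-h(\alpha)/2}\le2^{bd/2-9bd+4d}\le2^{-4bd}\le\Gamma^{-4}.
$$

Let $\mathcal P$ be the set of patterns kept for at least one leaf. It has at most $s\Gamma^{26}\le\Gamma^{27}$ members and satisfies (a). Summing the truncated expansions with coefficients $\pi_\ell$ gives (b).

**Witnesses.** Let $\alpha$ be kept for leaf $\ell$. In the general case, every interval of $\alpha$ is disjoint from the corresponding side of $Q_\ell$. Thus $Q_\ell$ is a witness, and its mass is at least $\Gamma^{-8}$.

In the oblivious case, each $(i,I)\in\alpha$ comes from a split $(i,u)$ of the tree containing $\ell$, and $I$ lies in a side of that split of length at most $1/2$. Let $U$ be the set of inputs that fall on the other side of each of these splits. Then $U\subset\mathrm{Out}(\alpha)$. Every path of an oblivious tree applies every split of that tree, so $U$ is a union of its cells. By (A.1) and $h(\alpha)\ge|\alpha|$,

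$$
D(U)\ge2^{-(b+1)|\alpha|}\ge1/w(\alpha).
$$

This proves (c). ∎

## B Proof of Proposition 2

*Proof.* We first record that a test family exists, although the learner may be unable to compute this particular one.

**Lemma 1.** *There are functions $\psi^*_\alpha$, one for each pattern, such that $\psi^*_\alpha=1$ on $\mathrm{Out}(\alpha)$, $|\psi^*_\alpha|\le w(\alpha)$, and for all finitely supported coefficients $(a_\alpha)$,*

$$
\mathbb E_D\Big[\Big(\sum_\alpha a_\alpha\psi^*_\alpha\Big)^2\Big]\le\sum_\alpha w(\alpha)\,a_\alpha^2 .
$$

Put $m=|A|$, $G=mW^2$ and $T=\lceil(8mW/\eta)^2\rceil$. Define the convex sets

$$
\begin{aligned}
\mathcal Z(x)&=\{z\in[-W,W]^A:\ z_\alpha=1\text{ whenever }x\in\mathrm{Out}(\alpha)\},\\
\mathcal S&=\{P\in\mathbb R^{A\times A}:\ P\succeq0,\ \operatorname{tr}P=1\}.
\end{aligned}
$$

By Lemma 1, the vector $\psi^*=(\psi^*_\alpha)_{\alpha\in A}$ satisfies $\psi^*(x)\in\mathcal Z(x)$ and $\mathbb E_D[\psi^*\psi^{*\top}]\preceq W\cdot I$. Matrix norms and inner products below are those of Frobenius.

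Start from $P_1=I/m$. For $t=1,\dots,T$, do the following.

1. Define $z_t(x)\in\mathcal Z(x)$ by minimizing $z^\top P_tz$ over $\mathcal Z(x)$ to additive accuracy $W/2$. This is a convex quadratic program over a box. A fixed deterministic method, such as projected gradient descent, solves it in time $\mathrm{poly}(F,m,W)$ for any given $x$.
2. Draw $x_t\sim D$ and put $G_t=z_t(x_t)z_t(x_t)^\top$.
3. Let $P_{t+1}$ be the projection of $P_t+G_t/(G\sqrt T)$ onto $\mathcal S$.

Output $\psi=T^{-1}\sum_tz_t$, represented by $P_1,\dots,P_T$. By convexity, $\psi(x)\in\mathcal Z(x)$ for every $x$. It remains to bound its second moment.

The update is online gradient ascent (Zinkevich, 2003). We have $\|G_t\|\le G$, and projection does not increase the distance to any $P\in\mathcal S$. Therefore

$$
\|P_{t+1}-P\|^2\le\|P_t-P\|^2-\frac{2}{G\sqrt T}\langle P-P_t,G_t\rangle+\frac1T .
$$

Sum over $t$, use $\|P_1-P\|^2\le2$, and maximize over $P$. This gives

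$$
\lambda_{\max}\Big(\sum_tG_t\Big)\le\sum_t\langle P_t,G_t\rangle+2G\sqrt T. \tag{B.1}
$$

Let $\bar G_t=\mathbb E_{x\sim D}[z_t(x)z_t(x)^\top]$. Comparing $z_t(x)$ with the feasible point $\psi^*(x)$ yields

$$
\langle P_t,\bar G_t\rangle\le\mathbb E_D[\psi^{*\top}P_t\psi^*]+W/2\le3W/2. \tag{B.2}
$$

The matrices $\Delta_t=\bar G_t-G_t$ are martingale differences with $\mathbb E\|\Delta_t\|^2\le G^2$. The matrix $P_t$ is determined by the earlier draws and has norm at most $1$. By (B.1) and (B.2),

$$
\lambda_{\max}\Big(\sum_t\bar G_t\Big)\le\frac{3WT}{2}+E,\qquad
E=2G\sqrt T+\Big|\sum_t\langle P_t,\Delta_t\rangle\Big|+\Big\|\sum_t\Delta_t\Big\|.
$$

Orthogonality of martingale differences gives $\mathbb E[E]\le4G\sqrt T$. By Markov's inequality,

$$
\Pr[E>WT/2]\le8mW/\sqrt T\le\eta .
$$

Finally, $\psi\psi^\top\preceq T^{-1}\sum_tz_tz_t^\top$ pointwise, by Jensen's inequality. Hence (2) holds whenever $E\le WT/2$. ∎

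### B.1 Proof of Lemma 1

*Proof.* Number the features according to the ordering in the definition of regularity. For a dyadic interval $I$ of level $h$, put

$$
q_{i,I}(x)=D(x_i\in I\mid x_1,\dots,x_{i-1})\ge2^{-b-h},\qquad
\xi_{i,I}(x)=1-\frac{\mathbf 1_I(x_i)}{q_{i,I}(x)} .
$$

Given the preceding features, $\xi_{i,I}$ has mean zero and second moment $1/q_{i,I}-1\le2^{b+h}$. Also $|\xi_{i,I}|\le2^{b+h}$, and $\xi_{i,I}=1$ when $x_i\notin I$. Thus

$$
\psi^*_\alpha=\prod_{(i,I)\in\alpha}\xi_{i,I}
$$

has the first two properties.

We prove the inequality for patterns on the first $n$ features, by induction on $n$. For $n=0$ it is an equality. For the inductive step, write

$$
\sum_\alpha a_\alpha\psi^*_\alpha=g_0+\sum_I\xi_{n,I}\,g_I ,
$$

where $g_0$ and the $g_I$ are linear combinations of functions $\psi^*_\alpha$ on the first $n-1$ features. Let $w_I=2^b8^h$ for $I$ of level $h$. The Cauchy–Schwarz inequality gives

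$$
\Big(\sum_I\xi_{n,I}g_I\Big)^2\le\Big(\sum_I\frac{\xi_{n,I}^2}{w_I}\Big)\Big(\sum_Iw_Ig_I^2\Big).
$$

There are $2^h$ intervals of level $h$. Given $x_1,\dots,x_{n-1}$, the first factor therefore has mean at most

$$
\sum_{h\ge1}\frac{2^h\,2^{b+h}}{2^b8^h}=1 .
$$

The cross terms with $g_0$ have mean zero, so

$$
\mathbb E_D\Big[\Big(\sum_\alpha a_\alpha\psi^*_\alpha\Big)^2\Big]\le\mathbb E_D[g_0^2]+\sum_Iw_I\,\mathbb E_D[g_I^2].
$$

Apply the induction hypothesis to each term and use the multiplicativity of $w$. ∎

## C Proof of Proposition 3

*Proof.* Assign in advance an independent infinite stream of unlabeled draws to each pair $(r,j)$. These streams are independent of $\pi$ and of the Gaussian measurement noise. Given the streams, $\psi^{r,j}$ is a deterministic function of $A_{r,j}$. This includes the possible substitution of $\psi^*$, because condition (2) does not involve $\pi$.

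Let $\mathcal H_{r,j}$ be the $\sigma$-field generated by the streams and by the measurements

$$
Y^{r',j',k'}\qquad\text{with }r'<r\text{ and }j'\le k'\le j . \tag{C.1}
$$

By induction on $r'$, the candidate set and the test family of each measurement in (C.1) are determined by the streams and by those measurements in (C.1) that belong to earlier stages. In the same way, $A_{r,1},\dots,A_{r,j}$ and $\psi^{r,j}$ are determined by $\mathcal H_{r,j}$.

**Lemma 2.** *Let $r\ge1$ and $1\le j\le k\le K$. Suppose that $\alpha$ has a witness of mass $p>0$. On the event $\{\alpha\in A_{r,j}\}$,*

$$
\Pr\Big[\,|Y^{r,j,k}_\alpha|\le2K2^{-k}\ \Big|\ \mathcal H_{r,j}\Big]\le2K2^{-k}\Big(\frac{\sqrt s}{\sigma p}+2^jK\sqrt{\frac{2RW_r}{p}}\Big).
$$

We now use induction on $r$. Note that $1\le C_0\le C_1\le\cdots$, so the claim is trivial for $k=0$. For $r=0$, only the empty pattern has weight at most $W_0=2^b$, and it belongs to every list.

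Let $r,k\ge1$, and let $\alpha\in\mathcal P$ have weight at most $W_r$. Order its pairs arbitrarily. Let $\alpha'$ be the longest prefix of weight at most $W_{r-1}$. Let $\gamma$ consist of the next pair, if there is one, and let $\alpha''$ be the remainder.

If $\gamma$ is empty, so is $\alpha''$. Otherwise $w(\alpha'\cup\gamma)>W_{r-1}$, and hence $w(\alpha'')\le W_r/W_{r-1}=W_{r-1}$. By Proposition 1(a), the induction hypothesis applies to both $\alpha'$ and $\alpha''$.

Let $J$ be the smallest $j\ge1$ with $\alpha\in A_{r,j}$, and put $J=\infty$ if there is none. If $\alpha',\alpha''\in L_{r-1,j}$ for some $j\ge1$, then $J\le j$. Consequently

$$
\begin{aligned}
\Pr[J>j]&\le2C_{r-1}2^{-j}&&(0\le j\le K),\\
\Pr[J=j]&\le4C_{r-1}2^{-j}&&(1\le j\le K).
\end{aligned}\tag{C.2}
$$

If $\alpha\notin L_{r,k}$, then either $J>k$, or $J=j\le k$ and $|Y^{r,j,k}_\alpha|\le2K2^{-k}$. The event $\{J=j\}$ belongs to $\mathcal H_{r,j}$. By Proposition 1(c), Lemma 2 applies with $p\ge p_r\ge p_R$. Together with (C.2), this gives

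$$
\begin{aligned}
\Pr[\alpha\notin L_{r,k}]
&\le2C_{r-1}2^{-k}+\sum_{j=1}^{k}\Pr[J=j]\cdot2K2^{-k}\Big(C_0+2^jK\sqrt{2RW_r/p_r}\Big)\\
&\le2^{-k}\Big(2C_{r-1}+2KC_0+8\sqrt2\,K^3\sqrt{RW_r/p_r}\;C_{r-1}\Big)\\
&\le C_r2^{-k}.
\end{aligned}
$$

The last step uses $C_0\le C_{r-1}$ and $2+2+8\sqrt2\le16$. ∎

### C.1 Proof of Lemma 2

*Proof.* Let the witness $U$ be the union of the cells of a set $V$ of leaves of one tree. Let $e\in\{0,1\}^s$ be the indicator vector of $V$. Put

$$
t=\frac{\sigma\langle\zeta,e\rangle}{|V|},\qquad\pi^\perp=\pi-te .
$$

Then $t\sim\mathcal N(0,\sigma^2/|V|)$ is independent of $\pi^\perp$. The cells of one tree are disjoint, so

$$
f_\pi=f_{\pi^\perp}+t\,\mathbf 1_U .
$$

Condition on $\pi^\perp$ and on the streams. Enumerate the measurements in (C.1) by increasing stage as $Y_1,\dots,Y_n$, where $n\le RK^2$. To give them a fixed dimension, index them by all patterns of weight at most $W_R$ and fill the unused coordinates with independent Gaussian noise of the same level. The search ignores these coordinates. We then have

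$$
Y_m=u_m+t\,v_m+\tau_mZ_m ,
$$

where the $Z_m$ are standard Gaussian vectors, independent of each other and of $t$, and $\tau_m\ge2^{-j}$ is deterministic. If $\psi$ is the test family of the $m$-th measurement, extended by zero, then

$$
u_m=\mathbb E_D[f_{\pi^\perp}\psi],\qquad v_m=\mathbb E_D[\mathbf 1_U\psi].
$$

By the observation following (C.1), both vectors are functions of $Y_1,\dots,Y_{m-1}$ alone. By (3), $\|v_m\|_2^2\le2W_rp$.

The joint density of $(t,Y_1,\dots,Y_n)$ is proportional to

$$
\exp\Big(-\frac{|V|t^2}{2\sigma^2}-\sum_{m=1}^n\frac{\|Y_m-u_m-tv_m\|_2^2}{2\tau_m^2}\Big).
$$

Once the $Y_m$ are fixed, so are the $u_m$ and $v_m$. The conditional law of $t$ is therefore Gaussian, with inverse variance

$$
\rho=\frac{|V|}{\sigma^2}+\sum_{m=1}^n\frac{\|v_m\|_2^2}{\tau_m^2}\le\frac{s}{\sigma^2}+2RK^2W_r\,p\,4^j .
$$

Its density is at most $\sqrt\rho/2$.

Under the same conditioning, $\psi^{r,j}$ is fixed. If $\alpha\in A_{r,j}$, then $\psi^{r,j}_\alpha=1$ on $U$, and so

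$$
Y^{r,j,k}_\alpha=\mathbb E_D[f_{\pi^\perp}\psi^{r,j}_\alpha]+tp+2^{-k}Z^{r,j,k}_\alpha .
$$

The last term is independent of $t$ and of everything conditioned on. For each of its values, the event in the lemma confines $t$ to an interval of length $4K2^{-k}/p$. Its conditional probability is thus at most $2K2^{-k}\sqrt\rho/p$. Substitute the bound on $\rho$, and average over $\pi^\perp$ and the unused coordinates. ∎

## D Proof of Theorems 1 and 2

*Proof.* Let $c_0$ be a sufficiently large absolute constant. Run the algorithm of Section 4.2.3 with

$$
K=\lceil c_0\log_2\Gamma\rceil\ \text{ for Theorem 1},\qquad K=\lceil c_0R\log_2\Gamma\rceil\ \text{ for Theorem 2}.
$$

Since $\Gamma\ge8$, we can choose $c_0$ so that $K$ exceeds any given constant and each fixed power of $\Gamma$ used below is at most $2^{K/8}$. For Theorem 2, the same holds for $\Gamma^{521+4R}$. Also $R^2\le64d\le64\log_2\Gamma\le K$, so

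$$
(16K^3\sqrt R)^R\le(16K^4)^{\sqrt K}\le2^{K/8}. \tag{D.1}
$$

We bound six failure probabilities by $\beta/8$ each.

**(i) The idealized search finds $\mathcal P$.** By (1), $\prod_{r=1}^RW_r\le W_R^2$. Therefore

$$
C_0\prod_{r=1}^R\sqrt{W_r/p_r}\le
\begin{cases}
\Gamma W_R\cdot W_R^2\le\Gamma^{1537}&\text{for Theorem 1},\\
\Gamma^9\cdot W_R\,\Gamma^{4R}\le\Gamma^{521+4R}&\text{for Theorem 2}.
\end{cases}
$$

With (D.1), this gives $C_R\le2^{K/4}$. By Propositions 1 and 3,

$$
\Pr[\mathcal P\not\subset L_{R,K}]\le\Gamma^{27}C_R2^{-K}\le2^{-K/2}\le\beta/8 .
$$

**(ii) The leaf values are bounded.** We have $\mathbb E\|\pi\|_1\le2s$ and $\Gamma^2\ge32s/\beta$. By Markov's inequality, $\|\pi\|_1\le\Gamma^2$ except with probability at most $\beta/8$. On this event, $|f_\pi|\le\Gamma^2$ and $\mathbb E[y^2\mid\pi]\le\Gamma^4+1$.

**(iii) The idealized lists are short.** Consider the Gaussian coordinates used by the search, in the order in which they are drawn. The probability that one of the first $2^{8K}$ exceeds $K$ in absolute value is at most $2^{8K+1}e^{-K^2/2}\le\beta/8$. Suppose that none does and that the event in (ii) holds. We show by induction on the stage that every list has at most $2^{3K}$ members.

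There are at most $1+2FW_R\le2^K$ patterns $\gamma$ with $|\gamma|\le1$ and weight at most $W_R$. If the claim holds before stage $r$, every candidate set through stage $r$ thus has at most $2^{7K}$ members. At most $RK^22^{7K}\le2^{8K}$ Gaussian coordinates have then been used.

A pattern selected from $A_{r,j}$ consequently satisfies $|\mathbb E_D[f_\pi\psi^{r,j}_\alpha]|>2^{-K}$. By (3), there are at most $2W_R\Gamma^44^K$ such patterns for each $j$. Hence

$$
|L_{r,K}|\le1+2KW_R\Gamma^44^K\le2^{3K}.
$$

**(iv) The computed tests are valid.** Run the actual and idealized searches with the same $\pi$ and the same unlabeled streams. Consider any step at which they still agree, the event in (ii) holds, and the cap has not been exceeded. If this step builds tests, the two searches can diverge only if Proposition 2 fails. There are $RK$ such steps, each with a fresh stream, so the total probability is at most $\beta/8$.

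**(v) The measurements can be coupled.** If the step is a measurement, let $\Delta$ be the difference between the empirical average and its expectation. Given the past and $\pi$,

$$
\mathbb E\|\Delta\|_2^2\le\frac{2^{7K}W_R^2(\Gamma^4+1)}{2^{12K}}\le2^{-4K}.
$$

Two Gaussian vectors with covariance $\tau^2I$ whose means differ by $\Delta$ are within total variation distance $\|\Delta\|_2/\tau$. Here $\tau\ge2^{-K}$. Averaging over $\Delta$ shows that the conditional laws of the actual and idealized measurements are within distance $2^{-K}$. Couple them maximally at each step. The total probability of a disagreement is at most $RK^22^{-K}\le\beta/8$.

Outside the failures in (i)–(v), the actual search finishes with a list $L=L_{R,K}$ that contains $\mathcal P$ and has at most $2^{3K}$ members.

**(vi) The final fit is accurate.** Let $\phi=(\mathbf 1_{\mathrm{In}(\alpha)})_{\alpha\in L}$. By Proposition 1(b), some $c^*$ with $\|c^*\|_2\le\Gamma^{28}$ satisfies

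$$
\|c^{*\top}\phi-f_\pi\|^2\le\Gamma^{-4}\le\varepsilon/2 .
$$

For every $c$,

$$
\|c^\top\phi-f_\pi\|^2-\|f_\pi\|^2=c^\top\mathbb E[\phi\phi^\top]\,c-2c^\top\mathbb E[y\phi]. \tag{D.2}
$$

With $2^{12K}$ fresh examples, the empirical versions of $\mathbb E[\phi\phi^\top]$ and $\mathbb E[y\phi]$ have mean squared errors at most $2^{-6K}$, in the Frobenius and Euclidean norms respectively. Except with probability $2\cdot2^{-4K}\le\beta/8$, both errors are at most $2^{-K}$.

The empirical version of (D.2) is then accurate to $3\Gamma^{56}2^{-K}\le\varepsilon/8$ throughout the ball $\|c\|_2\le\Gamma^{28}$. It is a convex quadratic function, and minimizing it over the ball to accuracy $\varepsilon/4$ yields $\hat f$ with

$$
\|\hat f-f_\pi\|^2\le\frac\varepsilon2+2\cdot\frac\varepsilon8+\frac\varepsilon4=\varepsilon .
$$

The total failure probability is at most $6\beta/8<\beta$. Because of the cap on the lists, every candidate set, sample size and convex program has size $2^{O(K)}$, and every required accuracy is $2^{-O(K)}$. The running time is therefore $2^{O(K)}$. This is $\Gamma^{O(1)}$ for Theorem 1 and $\Gamma^{O(R)}=\Gamma^{O(\log(2d))}$ for Theorem 2. ∎
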